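\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{Multiuser Private Information Retrieval From Edge Caches: The Large-Library Backhaul Load Within One File for Linear or Filewise Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a cell in which a trusted macro base station (MBS) multicasts to $N$ users. Each user is attached to its own small-cell base station (SBS), which caches the equivalent of $M$ out of $F$ files. The requests must be hidden from any $T$ colluding SBSs, which do not observe the transmissions of the MBS. The single-user scheme of Kumar \emph{et al.} needs a backhaul load of $N$ files here. We give a protocol in which all users share the same random masks and the total load is at most $T+F/M$ files, for every $N$. A layered version is optimal to within one file among all schemes with bounded SBS download whose placement is linear or encodes the files separately. This holds for any popularity distribution, up to an error that vanishes with the largest request probability. For large libraries of equally popular files, the protocol is within a factor of two of optimal among all placements, and we also find the exact optimum for uncoded placement. Privacy multiplies the classical coded caching load by $T+1$ and adds $T$ to it, so uncoded placement loses an unbounded factor.
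\end{abstract}

\section{Introduction}

Caches at small-cell base stations (SBSs) relieve the backhaul of a cellular network in two ways. They serve requests locally \cite{Sha13,Bio15}, and they allow one coded transmission of the macro base station (MBS) to serve many users. The second effect was discovered by Maddah-Ali and Niesen \cite{Mad14}. With $N$ caches, each holding a fraction $t/N$ of the library, their scheme transmits $(N-t)/(t+1)$ files. For large libraries, this is optimal under uncoded placement \cite{Wan16,Yu18} and within a factor of two of optimal in general \cite{Yu19}.

An SBS that serves a request normally learns it. Private information retrieval (PIR) \cite{Cho98} prevents this. The PIR capacity is known for replicated storage with colluding servers \cite{Sun18} and for maximum distance separable (MDS) coded storage without collusion \cite{Ban18}. Coded storage with collusion is treated in \cite{Fre17,Hol19,Sun26}. Kumar \emph{et al.} \cite{Kum18} brought PIR to edge caching. In their model the MBS is trusted, $T$ SBSs are spies, and the aim is to minimize the backhaul usage. They gave a protocol for MDS-coded caches and showed that, for this protocol, all cached files should have the same code rate. They gave no lower bound for other protocols.

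In \cite{Kum18}, each user is served separately, and so each user pays for its own protection against $T$ spies. A user reaches only a few SBSs, and the benefit of caching disappears once $T$ reaches that number. Yet the cell contains many SBSs: the grid in \cite{Kum18} has $316$, of which a user reaches at most four. This raises the question of whether the cost of privacy must be paid for every user or only once for the cell.

In this paper, we show that it need only be paid once. We consider $N$ simultaneous users, one per SBS, and count the total number of files multicast by the MBS. Our results are as follows.
\begin{itemize}
\item A load of $T+F/M$ is achievable for every $N$, even though the only SBS that a user reaches may be a spy (Proposition~\ref{prop:uniform}).
\item For any popularity distribution, a layered version of the protocol is within one file of every scheme whose placement is linear or encodes files separately (Theorem~\ref{th:main}). Linear placements may mix files, and delivery may be nonlinear. For equal popularities, $M=F/k$, and $N\ge 2k+T-1$, the optimum in this class lies between $k+T-1$ and $k+T-1/k$.
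\item For equal popularities, the protocol is within a factor of two of optimal among all placements (Proposition~\ref{prop:all}).
\item Among linear or filewise placements, memory sharing between two uniform placements is optimal up to a term of the order of the square root of the load (Theorem~\ref{th:uniform}). This is an information-theoretic counterpart of the placement result in \cite{Kum18}.
\item For equal popularities and uncoded placement, the optimal load is the lower convex envelope of $\min\{N,\,T+(T+1)\frac{N-t}{t+1}\}$ (Theorem~\ref{th:uncoded}). Hence coded placement, which gains at most a factor of two without privacy, gains an unbounded factor with privacy.
\end{itemize}
The protocols work for any library. The lower bounds, and thus all the optimality statements above, concern large libraries: they have an error term that vanishes when the largest request probability tends to zero while $N$ and the SBS download stay bounded. We also give bounds for MDS placement with overlapping coverage (Theorem~\ref{th:cover}).

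Earlier work on privacy in coded caching hides a request from the other users \cite{Wan21,Yan21,Wan22,Fan26} or from several library servers \cite{Zha21,Vai22}. In particular, \cite{Wan22} uses a trusted coordinator that collects the requests and issues queries, as our MBS does. In those models the request is not hidden from the cache that serves it, whereas here that cache is the adversary.

The protocol combines known ingredients. Queries are Shamir shares \cite{Sha79} multiplied with Reed--Solomon codewords, as in \cite{Fre17,Kum18}. Indexing codewords by vectors, with one coordinate selecting the evaluation point of each node, comes from the regenerating codes of Ye and Barg \cite{Ye17}. A similar indexing is used for caching in \cite{Yan17}, and nonprivate caching schemes were derived from regenerating codes in \cite{Che18}. The converse starts from the entropy chain in \cite[Lem.~2]{Yu19}, and uses Han's dual total correlation \cite{Han78} and a random conditioning argument of the kind in \cite{Mon08}.

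Notation: We write $[n]=\{1,\ldots,n\}$ and $(x)^+=\max\{x,0\}$. Calligraphic letters denote sets, $Y_\cS=(Y_n)_{n\in\cS}$, and $\cK\setminus n$ abbreviates $\cK\setminus\{n\}$. The $n$-th unit vector is $e_n$. Entropy and mutual information, in bits, are $H$ and $I$. The \emph{envelope} of a set of points is their lower convex envelope.

\section{System Model}

An MBS is connected by a backhaul link to a library of $F$ independent files $W_1,\ldots,W_F$, each uniformly distributed and of size $L$ bits. The cell contains $N$ SBSs, of which any $T$ may be colluding spies, $1\le T<N$.

\subsection{Content Placement}

SBS $n$ stores $Y_n$, a publicly known function of the library of at most $ML$ bits, where $0<M\le F$. The placement is
\begin{itemize}
\item \emph{linear} if the files are vectors over a finite field and each $Y_n$ is a linear function of the whole library;
\item \emph{filewise} if $Y_n=(C_{n,1},\ldots,C_{n,F})$, where $C_{n,i}$ is an arbitrary function of $W_i$;
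\item \emph{uncoded} if each $Y_n$ is a subset of the library bits.
\end{itemize}
The placements in \cite{Kum18} and all those constructed below are both linear and filewise.

\subsection{File Request}

Except in Section~\ref{sec:cover}, there are $N$ users, and user $n$ reaches the MBS and SBS $n$ only. The requests $\theta=(\theta_1,\ldots,\theta_N)$ are independent, and file $i$ is requested with probability $p_i$, where $p_1\ge\cdots\ge p_F>0$. Let $P_m=p_1+\cdots+p_m$.

The MBS learns $\theta$ and draws private randomness $\omega$. The library, $\theta$, and $\omega$ are independent. From $(\theta,\omega)$, the MBS computes a query $Q_n$ for each SBS. SBS $n$ sends its user a response $A_n$ of at most $DL$ bits, computed from $(Q_n,Y_n)$. The MBS fetches over the backhaul and multicasts a message $X$. This message is a function of $(\theta,\omega)$ and the library, and its length is determined by $(\theta,\omega)$.

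As in \cite{Kum18}, the spies do not observe the links of the MBS. Requests, queries, and decoding instructions are not counted, since in our protocols they can be reused for all stripes of a long file.

\subsection{Private Information Retrieval and Problem Formulation}

\begin{definition}
A scheme achieves PIR against $T$ spies if the following hold.
\begin{itemize}
\item Privacy: For every $\cT\subseteq[N]$ with $|\cT|\le T$, the queries $Q_\cT$ are independent of $\theta$.
\item Recovery: For every $n$, the file $W_{\theta_n}$ is a function of $(X,A_n,\theta,\omega)$.
\end{itemize}
\end{definition}

Privacy thus covers the whole request vector, and holds even if the spies know the library. Privacy among users is not required. The \emph{backhaul load} $R$ is the expected length of $X$ divided by $L$, so $R/N$ corresponds to the backhaul rate in \cite{Kum18}.

Let $R^*(M,D)$ be the infimum of $R$ over all $L$ and all PIR schemes whose placement is linear or filewise. Define $R^*_{\mathsf{all}}$ and $R^*_{\mathsf{unc}}$ likewise for all placements and for uncoded placements. Some bound on $D$ is needed for the problem to be meaningful, since an SBS that sends its whole cache learns nothing. The error term in our lower bounds is
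\begin{equation}\label{eq:eps}
\varepsilon=2N^2\delta,\qquad \delta=\sqrt{(TD+N)\,p_1}.
\end{equation}
For fixed $N$ and $D$, it vanishes as $F\to\infty$ under equal popularities and under a Zipf law with exponent at most one.

With one SBS in range, the scheme of \cite{Kum18} has backhaul rate at least one (set $\gamma_1=1$ in \cite[Prop.~2]{Kum18}). Serving the users separately with it therefore costs at least $N$ files.

\section{Private Information Retrieval Protocol}

\subsection{Storage Code}

Fix an integer $r$, a power of two $q\ge Nr$, and distinct points $\lambda_{n,c}\in\GF(q)$, where $n\in[N]$ and $c\in\mathbb Z_r$. A \emph{packet} consists of $r^N$ field symbols. A \emph{block of dimension} $k\le r$ consists of $k$ packets of data, arranged as a family $(f_a)_{a\in\mathbb Z_r^N}$ of polynomials of degree less than $k$. The \emph{view} $(n,c)$ of the block is the packet
\[
\bigl(f_a(\lambda_{n,a_n+c})\bigr)_{a\in\mathbb Z_r^N}.
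\]
SBS $n$ caches view $(n,0)$. Any $k$ distinct views evaluate each $f_a$ at $k$ distinct points, and so determine the block. For $k\le N$, the caches thus form an $(N,k)$ MDS array code.

Delivery is divided into \emph{slots}. A slot of type $k$ operates on the set $\cJ$ of all cached blocks of dimension at most $k$. We write $(f^j_a)_a$ for block $j$. In a slot, each user $n$ wants either nothing or one view $(n,c_n)$ of one block $j_n\in\cJ$. This view need not be cached anywhere.

\subsection{Query Construction}

The following is done for every $a\in\mathbb Z_r^N$, with independent randomness for each $a$ and each slot. Put $z_n=\lambda_{n,a_n}$. For every $(n,c,j)\in[N]\times\mathbb Z_r\times\cJ$, the MBS draws a polynomial $g_{n,c,j}$ of degree at most $T$, independently and uniformly subject to
\begin{equation}\label{eq:query}
g_{n,c,j}(z_n)=\begin{cases}1&\text{if user $n$ wants view $(n,c)$ of block $j$},\\0&\text{otherwise.}\end{cases}
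\end{equation}
SBS $m$ receives the values $g_{n,c,j}(z_m)$ for all $(n,c,j)$ with $n\ne m$.

\subsection{Responses}

The MBS multicasts the polynomial $X_a$, and SBS $m$ returns the symbol $A_{m,a}$, where
\begin{align}
X_a(z)&=\sum_{n\in[N]}\sum_{c,j}g_{n,c,j}(z)\,f^j_{a-ce_n}(z),\label{eq:X}\\
A_{m,a}&=\sum_{n\ne m}\sum_{c,j}g_{n,c,j}(z_m)\,f^j_{a-ce_n}(z_m).\label{eq:A}
\end{align}
For $n\neq m$, the $m$-th coordinate of $a-ce_n$ is $a_m$. Hence every symbol $f^j_{a-ce_n}(z_m)$ in \eqref{eq:A} is cached at SBS $m$.

\subsection{Recovery and Privacy}

\begin{lemma}\label{lem:slot}
In a slot of type $k$, each SBS sends one packet, the MBS sends $k+T$ packets, and every user obtains the view it wants. The queries of any $T$ SBSs are uniformly distributed, whatever the users want. If it is fixed in advance that only views with $c=0$ can be wanted, the same holds with $k+T-1$ packets from the MBS.
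\end{lemma}
\begin{IEEEproof}
Each $X_a$ has degree less than $k+T$. By \eqref{eq:query}--\eqref{eq:A},
\[
X_a(z_m)-A_{m,a}=f^{j_m}_{a-c_me_m}(\lambda_{m,a_m}).
\]
With $a'=a-c_me_m$, this is $f^{j_m}_{a'}(\lambda_{m,a'_m+c_m})$. As $a$ varies, user $m$ obtains its whole view. Any $T$ SBSs see each $g_{n,c,j}$ at no more than $T$ distinct points, all different from $z_n$. These values are uniform and independent of $g_{n,c,j}(z_n)$.

For the last claim, draw uniform polynomials $g_j$, $j\in\cJ$, of degree less than $T$. Send $g_j(z_m)+\mathbf 1\{j=j_m\}$ to SBS $m$, which returns the combination of the symbols $f^j_a(z_m)$ with these coefficients. The MBS sends $\sum_jg_jf^j_a$, of degree less than $k+T-1$. Subtracting its value at $z_m$ from the response leaves $f_a^{j_m}(z_m)$. Any $T$ queries are again uniform.
\end{IEEEproof}

As in \cite{Kum18}, a \emph{uniform placement} caches the $m$ most popular files with a common dimension $k$. It uses cache size $m/k$.

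\begin{proposition}\label{prop:uniform}
A uniform placement achieves PIR against $T$ spies with $D=1$ and
\begin{equation}\label{eq:uniform}
R=k+T-\frac1k+N(1-P_m).
\end{equation}
For every popularity distribution, $R^*(M,1)\le\min\{N,\,T+F/M\}$.
\end{proposition}
\begin{IEEEproof}
Take $r=k$ and let each cached file be one block. In slot $c=0,\ldots,k-1$, each user $n$ that requests a cached file obtains its view $(n,c)$. The slots cost $k(k+T)-1$ packets, and a file has $k$ packets. The other users want nothing in the slots and receive their files from the MBS. This gives \eqref{eq:uniform}.

Let $\mu=M/F\in[\frac1{k+1},\frac1k]$. We use memory sharing, i.e., we split every file into two parts and treat them separately, with $m=F$ and dimensions $k$ and $k+1$. Interpolating \eqref{eq:uniform} gives the load
\[
T+\frac1\mu-\mu+\frac{(1-k\mu)\bigl((k+1)\mu-1\bigr)}{\mu}.
\]
The two factors in the numerator are nonnegative and sum to $\mu$, so the last term is at most $\mu/4$. Finally, load $N$ is achieved without caching.
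\end{IEEEproof}

\subsection{Example}

Let $T=1$ and $M=F$. The MBS draws one uniform vector $g\in\GF(q)^F$, sends $g+e_{\theta_n}$ to SBS $n$, and multicasts $\sum_ig_iW_i$. Every user subtracts this from its response, so one file serves all $N$ users. The mask can be reused because each SBS sees it only once.

For $T=1$ and $M=F/2$, each file consists of $2^N$ polynomials of degree at most one, and each SBS caches one value of each. The first slot delivers the cached values at a cost of two packets. The second delivers one more value of each polynomial at a cost of three packets. The load is $5/2$ for every $N$.

\section{Backhaul Load Analysis: Coded Placement}

To handle unequal popularities, we let different parts of a file have different dimensions. A \emph{profile} $x$ consists of numbers
\[
0\le x_i(1)\le\cdots\le x_i(N-1)\le1,\qquad i\in[F],
\]
with $x_i(k)=0$ for $k\le0$. In the corresponding \emph{layered placement}, a fraction $w_{i,k}=x_i(k)-x_i(k-1)$ of file $i$ is cached in blocks of dimension $k$, and the rest is not cached. The cache size is
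\begin{equation}\label{eq:size}
\mathsf m(x)=\sum_{i=1}^F\sum_{k=1}^{N-1}\frac{w_{i,k}}k
=\sum_{i=1}^F\left(\sum_{k=1}^{N-1}\frac{x_i(k)}{k(k+1)}+\frac{x_i(N-1)}N\right).
\end{equation}
With $\pi$ ranging over the permutations of $[N]$, define
\begin{equation}\label{eq:Phi}
\Lambda_T(x,\theta)=\max_\pi\sum_{s=1}^N\bigl(1-x_{\theta_{\pi(s)}}(s-T)\bigr),\qquad
\Phi_T(M)=\min_{x:\,\mathsf m(x)\le M}\E\,\Lambda_T(x,\theta).
\end{equation}
The minimization is a convex program.

\begin{theorem}\label{th:main}
For every popularity distribution and all $N$, $T$, $M$, and $D\ge N$, the optimal load under linear or filewise placement satisfies
\[
\Phi_T(M)-\varepsilon\;\le\;R^*(M,D)\;\le\;\Phi_{T+1}(M)\;\le\;\Phi_T(M)+1,
\]
with $\varepsilon$ as in \eqref{eq:eps}. The lower bound holds for every $D$.
\end{theorem}
\begin{IEEEproof}
The lower bound is proved in the appendix. For the last inequality, take an ordering that attains $\Lambda_{T+1}$ and move its first user to the end. Every other user contributes to the sum for $\Lambda_T$ what it previously contributed to $\Lambda_{T+1}$. Hence $\Lambda_{T+1}\le\Lambda_T+1$.

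We now show that the layered placement achieves load $\Lambda_{T+1}(x,\theta)$ for every $\theta$. By rounding down and continuity, we may assume that the $w_{i,k}$ are rational. Take $r=N$, and let a file consist of $\ell$ packets, where all $\ell w_{i,k}/k$ are integers. User $n$ needs $\ell$ packets, namely the uncached ones and the views $(n,0),\ldots,(n,k-1)$ of each block of dimension $k$ of its file.

Put $\xi_n(s)=\ell x_{\theta_n}(s-T-1)$. By duality for the assignment problem, there are integers $\alpha_n$ and $\beta_s$ such that
\[
\alpha_n-\beta_s\le\xi_n(s)\ \text{ for all }n,s,\qquad
\sum_n\alpha_n-\sum_s\beta_s=\min_\pi\sum_s\xi_{\pi(s)}(s).
\]
We may take $\beta_s=\max_n(\alpha_n-\xi_n(s))$ and, after a common shift, $\beta_N=0$. Then $\beta_s$ is nonincreasing, and is constant for $s\le T+1$. For $1\le k\le N-T-1$, let $y_k=\beta_{k+T}-\beta_{k+T+1}$. These numbers satisfy $0\le y_k\le\ell\max_iw_{i,k}$.

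The MBS always issues queries for $\ell\max_iw_{i,k}$ slots of type $k$. It uses only $y_k$ of them. In the others, no user wants anything and nothing is multicast. The number of queries does not depend on $\theta$, so Lemma~\ref{lem:slot} gives privacy. Each SBS sends at most $N\ell$ packets. The slots in use cost
\[
\sum_k(k+T)y_k=\sum_s\beta_s
\]
packets on the backhaul.

Each user matches the views it needs to slots in use, where a view of dimension $k'$ can use any slot of type $k\ge k'$. Consider a vertex cover of this bipartite graph for user $n$. Let $j$ be the largest type of a slot outside the cover, with $j=0$ if there is none. The cover contains all views of dimension at most $j$ and all slots of type greater than $j$. Its size is therefore at least
\[
\ell x_{\theta_n}(j)+\sum_{k>j}y_k=\xi_n(j+T+1)+\beta_{j+T+1}\ge\alpha_n.
\]
By K\H{o}nig's theorem, user $n$ obtains at least $\alpha_n$ of its packets from the slots. The MBS sends the remaining ones directly. In total it sends at most $\sum_s\beta_s+\sum_n(\ell-\alpha_n)=\ell\Lambda_{T+1}(x,\theta)$ packets.
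\end{IEEEproof}

\subsection{Equal Popularities}

\begin{corollary}\label{cor:equal}
Let $p_i=1/F$ and $D\ge1$. Then $\Phi_T$ is the envelope of $(0,N)$ and the points $(F/k,\,k+T-1)$, $1\le k\le N-T$, and $\Phi_T(M)-\varepsilon\le R^*(M,D)\le\Phi_T(M)+1$. If $N\ge2k+T-1$, then
\[
k+T-1-\varepsilon\le R^*(F/k,D)\le k+T-1/k.
\]
\end{corollary}
\begin{IEEEproof}
Let $\bar w_k=\frac1F\sum_iw_{i,k}$, so that $\mathsf m(x)=\sum_k\bar w_kF/k$. Taking $\pi$ to be the identity in \eqref{eq:Phi} gives
\[
\E\,\Lambda_T(x,\theta)\ge\sum_k\bar w_k\min\{N,k+T-1\}+N\Bigl(1-\sum_k\bar w_k\Bigr),
\]
with equality if all files have the same profile. This identifies $\Phi_T$. The upper bounds follow from \eqref{eq:uniform} and memory sharing.

If $N\ge2k+T-1$, all the points lie on or above the line $2k+T-1-k^2M/F$, because $j+k^2/j\ge2k$ for $j>0$. At $M=F/k$, this line equals $k+T-1$.
\end{IEEEproof}

At $M=F/k$, the nonprivate load of \cite{Mad14} tends to $k-1$ as $N\to\infty$. The private protocol exceeds this limit by less than $T+1$ files for the entire cell.

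Theorem~\ref{th:main} does not cover placements that mix files nonlinearly. For those we have a weaker bound.

\begin{proposition}\label{prop:all}
Let $p_i=1/F$ and $D\ge1$. Then
\[
\tfrac12\min\{N,T+F/M\}-\varepsilon\le R^*_{\mathsf{all}}(M,D)\le\min\{N,T+F/M\}.
\]
\end{proposition}
\begin{IEEEproof}
The upper bound is Proposition~\ref{prop:uniform}. The lower bound is proved in the appendix.
\end{IEEEproof}

\subsection{Optimal Content Placement}

For an arbitrary popularity distribution, let $U(M)$ be the envelope of $(0,N)$ and the points
\[
\bigl(m/k,\;k+T-1+N(1-P_m)\bigr),\qquad m\in[F],\ k\in[N-T].
\]
It is nonincreasing on $[0,F]$ and at least $T$.

\begin{theorem}\label{th:uniform}
For every popularity distribution and $D\ge1$, the optimal load under linear or filewise placement satisfies
\[
U(M)-2\sqrt{U(M)}-\varepsilon\le R^*(M,D)\le U(M)+1.
\]
The upper bound is achieved by memory sharing between two uniform placements, one of which may be empty.
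\end{theorem}
\begin{IEEEproof}
The upper bound follows from \eqref{eq:uniform}. For the lower bound, fix $x$ with $\mathsf m(x)\le M$ and write $U=U(M)$. By Theorem~\ref{th:main}, it suffices to show that $\E\,\Lambda_T(x,\theta)\ge U-2\sqrt U$.

Let $v$ be the minimum of $\sum_{i,s}t_{i,s}x_i(s-T)$ over all $t_{i,s}\ge0$ with $\sum_{s\in[N]}t_{i,s}=Np_i$ and $\sum_it_{i,s}=1$. We first show that $N-v\ge U$. By duality, $v=N\sum_ip_i\alpha_i-\sum_s\beta_s$ for some real $\alpha_i$, where $\beta_s=\max_i(\alpha_i-x_i(s-T))$ and $\beta_N=0$. The sequence $\beta_s$ is nonincreasing, and $\beta_1=\beta_T=\max_i\alpha_i\le1$. For $0<y<\beta_1$, put
\[
m(y)=|\{i:\alpha_i>y\}|,\qquad k(y)=\min\{k\ge1:\beta_{k+T}<y\}.
\]
Then $\sum_s\beta_s=\int_0^{\beta_1}(k(y)+T-1)\,dy$ and $\sum_ip_i\alpha_i\le\int_0^{\beta_1}P_{m(y)}\,dy$. Hence
\[
N-v\ge(1-\beta_1)N+\int_0^{\beta_1}\bigl(k(y)+T-1+N(1-P_{m(y)})\bigr)\,dy.
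\]
The right side is the ordinate of a convex combination of the points defining $U$, with abscissa $\int_0^{\beta_1}m(y)/k(y)\,dy$. For $k\le N-T$, the set of $y<\alpha_i$ with $k(y)\le k$ has measure $(\alpha_i-\beta_{k+T})^+\le x_i(k)$. Since \eqref{eq:size} is monotone in the profile, the abscissa is at most $M$. Thus $N-v\ge U$.

Next, take an optimal $t$ and draw independent pairs $(\theta_n,\sigma_n)$, $n\ge1$, with distribution $t_{i,s}/N$. The first $N$ of them supply the requests. Let $\gamma=U^{-1/2}\le1$, and let $N'$ be an independent Poisson variable with mean $(1-\gamma)N$. For $s\in[N]$, the numbers of indices $n\le N'$ with $\sigma_n=s$ are independent Poisson variables with mean $1-\gamma$. Let
\[
d=\max_{0\le s\le N}\bigl(|\{n\le N':\sigma_n\le s\}|-s\bigr).
\]
Kingman's bound \cite{Kin62} states that a random walk from zero, with independent identically distributed increments of mean $-\gamma<0$ and variance $\tau^2$, has expected maximum at most $\tau^2/(2\gamma)$. So $\E d\le1/(2\gamma)$.

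By Hall's theorem, all but $d$ of the indices $n\le N'$ can be given distinct positions in $[N]$, each at most $\sigma_n$. Discard the indices $n>N$, of which there are $(N'-N)^+\le d$, and extend the assignment to a permutation. As each $x_i$ is nondecreasing with values in $[0,1]$,
\[
\Lambda_T(x,\theta)\ge\sum_{n\le N'}\bigl(1-x_{\theta_n}(\sigma_n-T)\bigr)-2d.
\]
Taking expectations gives $\E\,\Lambda_T\ge(1-\gamma)(N-v)-1/\gamma\ge U-2\sqrt U$.
\end{IEEEproof}

\section{Backhaul Load Analysis: Uncoded Placement}

We now show that coding in the caches is necessary for the cost of privacy to be additive. For $t=0,\ldots,N$, let
\[
\rho_t=\min\Bigl\{N,\;T+(T+1)\frac{N-t}{t+1}\Bigr\}=\min\Bigl\{N,\;\frac{(T+1)(N+1)}{t+1}-1\Bigr\}.
\]

\begin{theorem}\label{th:uncoded}
Fix $N$, $T$, $D\ge1$, and $\mu\in(0,1]$, and let $p_i=1/F$. As $F\to\infty$, $R^*_{\mathsf{unc}}(\mu F,D)$ tends to the value at $\mu$ of the envelope of the points $(t/N,\rho_t)$.
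\end{theorem}
\begin{IEEEproof}
The converse is proved in the appendix. For $t\le T$ we have $\rho_t=N$, so let $t>T$. As in \cite{Mad14}, split file $i$ into symbols $W_{i,\mathcal P}\in\GF(q)$ indexed by the $t$-subsets $\mathcal P\subseteq[N]$, and cache $W_{i,\mathcal P}$ at the SBSs in $\mathcal P$. Fix distinct points $z_1,\ldots,z_N$.

For each $\mathcal P$, apply the last part of Lemma~\ref{lem:slot} with $k=1$ to the SBSs in $\mathcal P$. This delivers $W_{\theta_n,\mathcal P}$ to each user $n\in\mathcal P$ at a cost of $T$ symbols.

For each $(t+1)$-subset $\cS$, the MBS sends the $T+1$ coefficients of
\[
\sum_{n\in\cS}\sum_{i}g_{n,i}(z)\,W_{i,\cS\setminus n}.
\]
Here the $g_{n,i}$ are fresh uniform polynomials of degree at most $T$ with $g_{n,i}(z_n)=\mathbf 1\{i=\theta_n\}$. SBS $m\in\cS$ receives $g_{n,i}(z_m)$ for $n\ne m$ and returns the sum of the corresponding terms at $z_m$. Subtraction gives $W_{\theta_m,\cS\setminus m}$, and privacy follows as in Lemma~\ref{lem:slot}.

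Each SBS sends $\binom{N-1}{t-1}+\binom{N-1}t=\binom Nt$ symbols, which is one file. The load is $T+(T+1)\binom N{t+1}/\binom Nt=\rho_t$. Memory sharing gives the envelope.
\end{IEEEproof}

The convex function $\frac{(T+1)(N+1)}{t+T+1}-1$ of $t$ is at most $\rho_t$. Hence, at $\mu=1/k$, the envelope tends to $(T+1)k-1$ as $N\to\infty$. Coded placement achieves less than $k+T$. For $T=k$, the ratio is at least $k/2$.

\section{Overlapping Coverage}\label{sec:cover}

Suppose now that there are $N_{\mathsf u}$ users and that user $u$ receives the responses of an arbitrary set $\mathcal B_u\subseteq[N]$ of SBSs. Each SBS sends at most $DL$ bits in total. For $0\le s\le N$, let
\[
\phi(s)=\max_{|\cS|=s}\,|\{u:\mathcal B_u\subseteq\cS\}|,
\]
and let $\hat\phi$ be the least concave majorant of $\phi$.

\begin{theorem}\label{th:cover}
Let $k+T\le N$. If all files are cached in blocks of dimension $k$, load $\hat\phi(k+T)$ is achievable with $D\le N_{\mathsf u}$. Conversely, if each file is cached with any $(N,k)$ MDS code, every PIR scheme has load at least $\phi(k+T-1)-o(1)$ as $p_1\to0$ with $N$, $N_{\mathsf u}$, and $D$ fixed.
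\end{theorem}
\begin{IEEEproof}
The converse is proved in the appendix. Let $y\ge0$ be rational. Let a file have $\ell$ packets, where $\ell/k$ and $\ell y$ are integers, and run $\ell y$ slots of type $k$. In each slot, each SBS serves one user in its range. By the max-flow min-cut theorem, the users can be assigned a total of
\[
\ell\min_{\cS}\bigl(y|\cS|+|\{u:\mathcal B_u\not\subseteq\cS\}|\bigr)=\ell N_{\mathsf u}-\ell\max_s\bigl(\phi(s)-ys\bigr)
\]
packets, at most $\ell$ each. All of them can be made useful, since each SBS offers $k$ views of every block and any $k$ distinct views determine the block. The MBS sends the missing packets directly.

The load is $(k+T)y+\max_s(\phi(s)-ys)$. This equals $\hat\phi(k+T)$ when $y$ is the left slope of $\hat\phi$ at $k+T$, which is rational and lies in $[0,N_{\mathsf u}]$.
\end{IEEEproof}

If the users have disjoint ranges of $b$ SBSs each, then $\phi(s)=\min\{N_{\mathsf u},\lfloor s/b\rfloor\}$, and the two bounds differ by at most $1+o(1)$. Consider instead a large square grid in which the range equals the spacing and each SBS is the nearest SBS of exactly one user. Then $(\lfloor\sqrt s\rfloor-2)^2\le\phi(s)\le s$ for $s\ge4$. The best large-library load under $(N,k)$ MDS placement is therefore $k+T-O(\sqrt{k+T})$, so overlap does not change the leading term.

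\section{Numerical Results}

Table~\ref{tab} evaluates the bounds for $N=316$, the number of SBSs in \cite{Kum18}. Without privacy, the scheme of \cite{Mad14} has load $2.96$ for these parameters.

\begin{table}[h]
\centering
\caption{Backhaul load for $N=316$, $M=F/4$, equal popularities, and $F\to\infty$}
\label{tab}
\begin{tabular}{lcccc}
\toprule
 & $T=1$ & $T=3$ & $T=10$ & $T=30$\\
\midrule
Users served separately \cite{Kum18} & 316 & 316 & 316 & 316\\
Best uncoded placement (Theorem~\ref{th:uncoded}) & 6.93 & 14.85 & 42.59 & 121.84\\
Proposed protocol (Proposition~\ref{prop:uniform}) & 4.75 & 6.75 & 13.75 & 33.75\\
Lower bound, linear or filewise (Corollary~\ref{cor:equal}) & 4 & 6 & 13 & 33\\
\bottomrule
\end{tabular}
\end{table}

These figures require very long files, since a block has $k^{N+1}$ symbols. Running the protocol separately on groups of $g$ SBSs reduces this to $k^{g+1}$, with load at most $(k+T)\lceil N/g\rceil$. For $k=1$, no splitting is needed. On the grid of \cite{Kum18}, where users reach two to four SBSs, the scheme of \cite{Kum18} has backhaul rate about $0.86$ for $M=F$ and $T=3$. With one active user per SBS, \eqref{eq:uniform} gives the rate $3/316<0.01$.

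\section{Conclusion}

When the users of a cell share their masks, privacy against $T$ spy SBSs can be obtained with a total backhaul load of at most $T+F/M$ files. For large libraries and bounded SBS download, layered MDS placement is optimal to within one file among linear or filewise placements, while uncoded placement can lose an unbounded factor. We have not closed the remaining gap of one file. For placements that mix files nonlinearly, we have only a factor of two, and only for equal popularities.

\section*{Appendix\\Proofs of the Lower Bounds}

Fix a PIR scheme. All entropies below are computed for a fixed request vector $\theta$ and are conditioned on $\omega$. Expectations average over $\theta$ and any random ordering.

The proof has three steps. Privacy implies that $T$ responses say almost nothing about the requested files, even given any set of caches. Consequently, a set of responses reveals no more about a requested file than is stored redundantly in the corresponding caches. Finally, these redundancies form a profile of cache size at most $M$.

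\subsection*{A. A Consequence of Privacy}

Write $W_\theta$ for the requested files and $W_{\theta_{-n}}$ for those requested by the users other than $n$. For disjoint sets $\cV,\cT\subseteq[N]$ with $|\cT|\le T$, define
\[
\eta(\theta;\cV,\cT)=I(W_\theta;A_\cT\mid Y_\cV)+\sum_{n=1}^NI(W_{\theta_n};W_{\theta_{-n}}\mid Y_\cV).
\]
By privacy, the distribution of $Q_\cT$ is the same for all $\theta$. So the first term depends on $\theta$ only through the set of requested files, and $\eta$ is invariant under permutations of the entries of $\theta$.

To \emph{freeze} a set $\cG\subseteq[F]$ is to condition on a fixed value of $W_\cG$. The other files remain independent and uniform. Recovery, privacy, all lengths, and the symmetry of $\eta$ are unaffected. A linear, filewise, or uncoded placement remains of the same kind in the other files, up to known constants.

\begin{lemma}\label{lem:freeze}
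Let $\nu$ be any probability distribution on the pairs $(\cV,\cT)$. One can freeze a set $\cG$ with $\sum_{i\in\cG}p_i\le N\delta$ so that the $\nu$-average of $\E\,\eta(\theta;\cV,\cT)$ is at most $\delta L$.
\end{lemma}
\begin{IEEEproof}
Let $J=\lceil\sqrt{(TD+N)/p_1}\,\rceil$. Draw $i_1,i_2,\ldots$ independently from the popularity distribution, and put $\cG_j=\{i_1,\ldots,i_{jN}\}$. Fix a pair $(\cV,\cT)$. We condition both terms of $\eta$ on $W_{\cG_j}$, take expectations, and sum over $j=0,\ldots,J-1$. In the $j$-th summand, $\theta$ may be replaced by the next $N$ samples.

By privacy, $Q_\cT$ may be drawn independently of all the samples. For each value of $Q_\cT$, the chain rule shows that the first terms sum to $\E\,I(W_{\cG_J};A_\cT\mid Y_\cV)\le TDL$.

For the other terms, let $h(m)=\E\,H(W_{i_{m+1}}\mid Y_\cV,W_{i_1},\ldots,W_{i_m})$. This sequence is nonincreasing and lies in $[0,L]$. Each of the $N$ terms has mean $h(jN)-h(jN+N-1)$, and these means sum over $j$ to at most $L$.

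For a uniformly random $j$, the mean of $\eta$ is therefore at most $(TD+N)L/J\le\delta L$. Average over $\nu$, and choose $j$, $\cG_j$, and a value of $W_{\cG_j}$ that do no worse than the mean. The popularity of $\cG_j$ is at most $(J-1)Np_1\le N\delta$.
\end{IEEEproof}

Assume that such a set has been frozen. For an ordering $\pi$ of the users, let
\[
\cS_s=\{\pi(1),\ldots,\pi(s)\},\qquad Z_s=\bigl(A_{\cS_s},W_{\theta_{\pi(1)}},\ldots,W_{\theta_{\pi(s-1)}}\bigr).
\]
By recovery,
\[
H(X\mid Z_s)=H(W_{\theta_{\pi(s)}}\mid Z_s)+H(X\mid Z_s,W_{\theta_{\pi(s)}}),
\]
and for $s<N$ the last term is at least $H(X\mid Z_{s+1})$. Hence $H(X)\ge\sum_sH(W_{\theta_{\pi(s)}}\mid Z_s)$. This is the chain of \cite[Lem.~2]{Yu19} with responses in place of caches. On average, at most $N^2\delta$ users request a frozen file. So, even if $\pi$ depends on $\theta$,
\begin{equation}\label{eq:chain}
R\ge N-N^2\delta-\frac1L\sum_{s=1}^N\E\,I(W_{\theta_{\pi(s)}};Z_s).
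\end{equation}

Now let $\cV\subseteq\cS_s$ with $|\cS_s\setminus\cV|\le T$. The responses $A_\cV$ are determined by $Y_\cV$. Applying the chain rule first to the files in $Z_s$ and then to the remaining responses gives
\begin{equation}\label{eq:erase}
I(W_{\theta_{\pi(s)}};Z_s\mid Y_\cV)\le\eta(\theta;\cV,\cS_s\setminus\cV).
\end{equation}

\subsection*{B. Redundancy of the Caches}

For nonempty $\cK\subseteq[N]$, the dual total correlation of the caches in $\cK$ is
\[
\Delta(\cK)=H(Y_\cK)-\sum_{n\in\cK}H(Y_n\mid Y_{\cK\setminus n}).
\]
The next lemma is the only step in the proof of Theorem~\ref{th:main} that restricts the placement.

\begin{lemma}\label{lem:red}
For a linear or filewise placement, there are numbers $\Delta_i(\cK)\in[0,L]$ that are nondecreasing in $\cK$, vanish for $|\cK|=1$, and satisfy $\sum_i\Delta_i(\cK)\le\Delta(\cK)$. Moreover, for every random variable $Z$,
\begin{equation}\label{eq:red}
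I(W_i;Z)\le\Delta_i(\cK)+\sum_{n\in\cK}I(W_i;Z\mid Y_{\cK\setminus n}).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For frozen files, take $\Delta_i=0$.

\emph{Filewise placement.} Write $C_n=C_{n,i}$, and let $\Delta_i(\cK)=H(C_\cK)-\sum_{n\in\cK}H(C_n\mid C_{\cK\setminus n})$. These numbers are at most $L$, vanish for singletons, and sum over $i$ to $\Delta(\cK)$. Adding an index $m$ to $\cK$ increases $\Delta_i$ by $\sum_{n\in\cK}I(C_n;C_m\mid C_{\cK\setminus n})\ge0$.

Since $H(C_\cK\mid Z)\ge\sum_nH(C_n\mid C_{\cK\setminus n},Z)$, we have
\[
I(C_\cK;Z)\le\Delta_i(\cK)+\sum_{n\in\cK}I(C_n;Z\mid C_{\cK\setminus n}).
\]
Add $I(W_i;Z\mid C_\cK)$ once on the left and $|\cK|$ times on the right. This gives \eqref{eq:red} with $C_{\cK\setminus n}$ in place of $Y_{\cK\setminus n}$. Finally, $W_i$ is independent of $Y_{\cK\setminus n}$ given $C_{\cK\setminus n}$, so $I(W_i;Z\mid C_{\cK\setminus n})\le I(W_i;Z\mid Y_{\cK\setminus n})$.

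\emph{Linear placement.} Identify each linear function of the library with the space of linear forms that it determines. Two such spaces $E$ and $E'$ are independent given $E\cap E'$. Hence
\[
I(E;Z)=I(E\cap E';Z)+I(E;Z\mid E\cap E')\le I(E\cap E';Z)+I(E;Z\mid E').
\]
Starting from $E=W_i$ and iterating, we obtain for any spaces $E_1,\ldots,E_m$
\begin{equation}\label{eq:lin}
I(W_i;Z)\le H(W_i\cap E_1\cap\cdots\cap E_m)+\sum_{j=1}^mI(W_i;Z\mid E_j).
\end{equation}
Let $E_\cK=\bigcap_{n\in\cK}Y_{\cK\setminus n}$ and $\Delta_i(\cK)=H(W_i\cap E_\cK)$. Then \eqref{eq:red} follows from \eqref{eq:lin}. The space $E_\cK$ is zero for singletons and grows with $\cK$. As the files are independent, $\sum_i\Delta_i(\cK)\le H(E_\cK)$. As $E_\cK$ is a function of each $Y_{\cK\setminus n}$,
\[
H(Y_\cK)=H(E_\cK)+H(Y_\cK\mid E_\cK)\ge H(E_\cK)+\sum_{n\in\cK}H(Y_n\mid Y_{\cK\setminus n}).
\]
Thus $H(E_\cK)\le\Delta(\cK)$.
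\end{IEEEproof}

\subsection*{C. Lower Bound in Theorem~\ref{th:main}}

For an ordering $\pi$, put $\cK_s=\cS_{\max\{1,s-T+1\}}$. Consider the pairs
\begin{equation}\label{eq:pairs}
(\cV,\cT)=\bigl(\cK_s\setminus n,\ \cS_s\setminus(\cK_s\setminus n)\bigr),\qquad s\in[N],\ n\in\cK_s.
\end{equation}
There are at most $N^2$ of them, and each has $|\cT|\le T$. Let $\nu$ be the distribution of a uniformly chosen pair \eqref{eq:pairs} under a uniformly random $\pi$. Freeze files as in Lemma~\ref{lem:freeze}, and then apply Lemma~\ref{lem:red}.

Let $x_i(k)$ be the average of $\Delta_i(\cK)/L$ over all sets $\cK$ of size $k+1$. By Lemma~\ref{lem:red}, $x$ is a profile. To bound its cache size, let $\psi(k)$ be the average of $H(Y_\cK)/L$ over all sets of size $k$. Averaging the inequality $\sum_i\Delta_i(\cK)\le\Delta(\cK)$ gives
\[
\sum_ix_i(k)\le(k+1)\psi(k)-k\psi(k+1).
\]
Also, $\sum_ix_i(N-1)\le\Delta([N])/L\le\psi(N)$. By \eqref{eq:size},
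\[
\mathsf m(x)\le\sum_{k=1}^{N-1}\Bigl(\frac{\psi(k)}k-\frac{\psi(k+1)}{k+1}\Bigr)+\frac{\psi(N)}N=\psi(1)\le M.
\]

Given $\theta$, choose $\pi$ uniformly among the orderings that attain $\Lambda_T(x,\theta)$. Because the requests are exchangeable, $\pi$ is uniformly distributed and independent of the reordered vector $(\theta_{\pi(1)},\ldots,\theta_{\pi(N)})$. This has two consequences. First,
\[
\E\,\Delta_{\theta_{\pi(s)}}(\cK_s)=L\,\E\,x_{\theta_{\pi(s)}}(s-T).
\]
Second, since $\eta$ is symmetric in $\theta$, Lemma~\ref{lem:freeze} bounds the expected sum of $\eta$ over the pairs \eqref{eq:pairs} by $N^2\delta L$.

Apply \eqref{eq:red} with $Z=Z_s$ and $\cK=\cK_s$, bound the conditional terms by \eqref{eq:erase}, and substitute in \eqref{eq:chain}. We obtain
\[
R\ge\E\sum_{s=1}^N\bigl(1-x_{\theta_{\pi(s)}}(s-T)\bigr)-2N^2\delta=\E\,\Lambda_T(x,\theta)-\varepsilon\ge\Phi_T(M)-\varepsilon.
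\]

\subsection*{D. The Remaining Lower Bounds}

\emph{Proposition~\ref{prop:all}.} Let $\pi$ be the identity, $\mu=M/F$, and $\cV_s=[(s-T)^+]$. Use Lemma~\ref{lem:freeze} with $\nu$ uniform on the $N$ pairs $(\cV_s,\cS_s\setminus\cV_s)$. For any placement, \eqref{eq:erase} gives
\[
I(W_{\theta_s};Z_s)\le I(W_{\theta_s};Y_{\cV_s})+\eta(\theta;\cV_s,\cS_s\setminus\cV_s).
\]
As the files are independent and equally popular, the first term on the right has mean at most $L\min\{1,|\cV_s|\mu\}$. By \eqref{eq:chain},
\[
R+\varepsilon\ge T+\sum_{j=1}^{N-T}(1-j\mu)^+.
\]
If $(N-T+1)\mu<1$, the sum is at least $(N-T)/2$, so the right side is at least $N/2$. Otherwise, the sum contains all its positive terms. The trapezoidal rule for the convex function $(1-z\mu)^+$ then shows that it is at least $\frac1{2\mu}-\frac12$. Since $T\ge1$, the right side is at least $\frac12(T+1/\mu)$.

\emph{Theorem~\ref{th:uncoded}.} Use Lemma~\ref{lem:freeze} with $\nu$ uniform on all pairs. As $N$ is fixed, $\E\,\eta/L\to0$ for every pair. Let $\pi$ be uniform and independent of $\theta$. Apply \eqref{eq:lin} to the spaces $Y_{\cS_s\setminus\cT}$, where $\cT\subseteq\cS_s$ and $|\cT|\le T$. Their intersection is spanned by the bits that are cached at more than $T$ of the SBSs in $\cS_s$.

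By \eqref{eq:chain} and \eqref{eq:erase}, $R+o(1)$ is therefore at least the expected number of $s\in[N]$ for which at most $T$ SBSs in $\cS_s$ cache a uniformly chosen library bit. For a bit cached at $t\le T$ SBSs, this number is $N=\rho_t$. For $t>T$, the $(T+1)$-th of these SBSs has expected position $(T+1)(N+1)/(t+1)$ in $\pi$, so the expected number is again $\rho_t$. The mean of $t$ over all bits is at most $N\mu$. Jensen's inequality, applied to the nonincreasing envelope, completes the proof.

\emph{Theorem~\ref{th:cover}.} Lemma~\ref{lem:freeze} and \eqref{eq:erase} hold, with the same proofs, for $N_{\mathsf u}$ requests in place of $N$. Take $\nu$ uniform on all pairs. Choose a set $\cS$ of size $k+T-1$ that contains the ranges of $\phi(k+T-1)$ users, and number these users $1,2,\ldots$. Their files are determined by $(X,A_\cS)$, so
\[
H(X)\ge\sum_{u=1}^{\phi(k+T-1)}H(W_{\theta_u}\mid A_\cS,W_{\theta_1},\ldots,W_{\theta_{u-1}}).
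\]
Fix $\cK\subseteq\cS$ of size $k$. Any $k$ symbols of an MDS code are independent, so $\Delta_i(\cK)=0$. Each set $\cS\setminus(\cK\setminus n)$, $n\in\cK$, has size $T$. By \eqref{eq:red} and \eqref{eq:erase}, every term of the sum has mean $(1-o(1))L$.

\end{document}
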